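# Codes for the $q$-ary Z-channel above the Plotkin point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the size law of Polyanskii and Zhang for the binary Z-channel extends to larger alphabets. On the $q$-ary Z-channel, an adversary may decrease up to a fraction $\tau$ of the transmitted symbols. The Plotkin point for unique decoding is $\tau_q=\frac{q-1}{2q}$. For $q=2$, the largest code correcting a fraction $\tau_q+\varepsilon$ of errors is known to have size $\Theta(\varepsilon^{-3/2})$.

For every fixed $q\ge3$ and $\varepsilon\to0$, we construct such codes of size $\Omega_q(\varepsilon^{-(q+1)/2})$. Hence no Plotkin bound for this channel can have an exponent independent of the alphabet. We prove that this size is order-optimal among *ordered* codes, a class that contains all codes when $q=2$. For constant-composition ordered codes the optimal size is $\Theta_q(\varepsilon^{-q/2})$. For unrestricted codes we prove the upper bound $\exp(4q\ln^{3/2}(1/\varepsilon))$ for small $\varepsilon$, and we show that for $q=3$ they can be polynomially larger than ordered codes. Their exact order remains open.

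## I. Introduction

Let $\Sigma=\{0,1,\dots,q-1\}$. The $q$-ary Z-channel with error fraction $\tau$ receives a word in $\Sigma^n$. An adversary then chooses at most $\tau n$ positions and replaces the symbol in each by any smaller symbol. For $x,y\in\Sigma^n$ put
$$\Delta(x,y)=|\{i:x_i>y_i\}|,\qquad d_{\rm Z}(x,y)=\max\big(\Delta(x,y),\Delta(y,x)\big).$$
Two words have a common output exactly when their coordinatewise minimum is a common output. So a code *corrects a fraction $\tau$ of errors* if and only if $d_{\rm Z}(x,y)>\tau n$ for all distinct codewords.

The Plotkin point of the channel is
$$\tau_q=\frac{q-1}{2q}.$$
Below it, random codes have exponential size. Above it, the size is bounded independently of $n$. Let $M_q(\varepsilon)$ be the largest size of a code, of any length, that corrects a fraction $\tau_q+\varepsilon$ of errors.

Polyanskii and Zhang [1] proved that $M_2(\varepsilon)=\Theta(\varepsilon^{-3/2})$. A single weight contributes order $\varepsilon^{-1}$ codewords, and order $\varepsilon^{-1/2}$ weights can be combined. For symmetric errors, the analogous size is $\Theta_q(\varepsilon^{-1})$ over every alphabet. One might therefore expect $3/2$ to be independent of the alphabet too. We show that it is instead the first term of the sequence $(q+1)/2$.

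Call a code correcting a fraction $\tau$ of errors **ordered** if its codewords can be listed as $x^{(1)},\dots,x^{(M)}$ so that
$$\Delta(x^{(t)},x^{(s)})>\tau n\qquad\text{for all }s<t.$$
Every binary code is ordered: $\Delta(x,y)-\Delta(y,x)$ is then the difference of the weights, so it suffices to sort by weight. Let $M_q^{\rm ord}(\varepsilon)$ be the analogue of $M_q(\varepsilon)$ for ordered codes. Our main result is that, for every fixed $q\ge3$,
$$M_q(\varepsilon)\ \ge\ M_q^{\rm ord}(\varepsilon)=\Theta_q\big(\varepsilon^{-(q+1)/2}\big).$$

## II. Overview of the results and techniques

Throughout, $q\ge3$ is fixed and decoding is unique. The *composition* of a word is its empirical distribution on $\Sigma$.

A Fourier expansion associates a complex Gram matrix with each code (Sec. IV). Among words of one composition, error correction forces its off-diagonal entries out of the sector $|\arg z|\le\pi/q$. For $q=2$ this is the obtuse-angle condition behind the Plotkin bound. For $q\ge3$ the sector is narrower than a half-plane, so codewords may be positively correlated.

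1. **(Upper bound for constant-composition ordered codes.)** We double count, giving the pair $s<t$ the weight $(t-s)^{2/q-1}$. This power supplies exactly the phase needed for positive definiteness. The resulting bound is $O_q(\varepsilon^{-q/2})$ (Theorem 6).

2. **(Construction of constant-composition ordered codes.)** Each coordinate follows a noisy rotation of the alphabet. Its speed is random, with density roughly $\xi^{2/q-1}$. This puts the correlations on the boundary of the sector, and removing the slowest speeds moves them outside. The size is $\Omega_q(\varepsilon^{-q/2})$ (Theorem 9).

3. **(Ordered codes with arbitrary compositions.)** Varying the composition gains a factor of order exactly $\varepsilon^{-1/2}$ (Theorems 11 and 13). The codes have length $O_q(\varepsilon^{-2}\log(1/\varepsilon))$.

4. **(General codes.)** Without an order, the weights in item 1 are unavailable. We use polynomials in the Gram matrix instead and obtain $M_q(\varepsilon)\le\exp(4q\ln^{3/2}(1/\varepsilon))$ for small $\varepsilon$ (Theorem 15). Paley tournaments give $M_3(\varepsilon)=\Omega(\varepsilon^{-5/2})$ (Theorem 16), whereas $M_3^{\rm ord}(\varepsilon)=\Theta(\varepsilon^{-2})$.

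Sec. V-E contains two consequences. One concerns codes exactly at the Plotkin point, and the other is a sharp finite form of a theorem on paths in dependent random graphs. Open questions are collected in Sec. VII.

## III. Relation to earlier work

The closest work is [1], which settles the order of growth for $q=2$ and every list size. Two of its ideas are reused here: slicing a code more finely near the critical weight, and stacking independent layers of slightly different weights.

Gowers and Long [2] study the same objects under other names. Codes of Z-distance at least $s$ are their *$s$-comparable sets*, and ordered codes are their *$s$-increasing sequences*. They mainly consider short tuples over a growing alphabet, but for a fixed alphabet they identify $\tau_q$ as the threshold between exponential and bounded size. The same constant appears in the work of Fremlin and Talagrand [3] on increasing paths in random graphs. Plotkin points for general adversarial channels were characterized in [4], [5], using Ramsey's theorem and a lemma of Komlós [6].

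For symmetric errors and $q\ge3$, Resch, Yuan and Zhang [7] showed that the size above the Plotkin point is of order $1/\varepsilon$ for every list size. Their work extends that of Alon, Bukh and Polyanskiy [8].

To our knowledge, the following are new for $q\ge3$:

1. a lower bound whose exponent grows with $q$;
2. a polynomial upper bound for ordered codes, here with the exact exponent;
3. a quasi-polynomial upper bound for all codes.

The third uses the polynomial method of Delsarte, Goethals and Seidel [9]. It also uses an approximation of $|z|$ by a ratio of even and odd parts, in the spirit of Newman [10]. The advantage of order $M^{-1/2}$ used in Theorem 16 is familiar from voting paradoxes [11].

## IV. Preliminaries

Write $[M]=\{1,\dots,M\}$ and
$$\zeta=e^{2\pi\mathrm i/q},\qquad \phi=\pi/q,\qquad \kappa=\cot\phi .$$
Define the real-linear functional
$$\Lambda(z)=\kappa\operatorname{Im}z-\operatorname{Re}z,\qquad\text{so that}\qquad \Lambda(re^{\mathrm i\theta})=\frac{r\sin(\theta-\phi)}{\sin\phi}.\tag{1}$$
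A *Gram matrix* will mean a Hermitian positive semidefinite matrix whose diagonal entries are at most $1$.

**Definition.** Let $X_1,\dots,X_M$ be $\Sigma$-valued random variables on one probability space. Consider the inequality
$$\Pr\{X_s<X_t\}\ge\tau_q+\varepsilon.\tag{2}$$
The family is *$\varepsilon$-increasing* if (2) holds for all $s<t$. It is *$\varepsilon$-separated* if every pair of distinct indices satisfies (2) in at least one of its two orders.

**Lemma 1.** *A code correcting a fraction $\tau_q+\varepsilon$ of errors yields an $\varepsilon$-separated family of the same size. Conversely, a $2\varepsilon$-separated family of size $M\ge2$ yields such a code, of size $M$ and any length $n\ge\varepsilon^{-2}\ln M$. Both statements also hold for ordered codes and increasing families.*

*Proof.* For the first statement, read all codewords at one uniformly random coordinate. For the second, take $n$ independent copies of $(X_t)_{t\in[M]}$ as the columns of the code. By Hoeffding's inequality, the probability that some pair fails is at most $\binom M2e^{-2n\varepsilon^2}<1$. ∎

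For $v,v'\in\mathbb R^\Sigma$ put
$$B(v,v')=\sum_{a<b}v(a)v'(b),\qquad \mu(v)=\sum_a a\,v(a),\qquad \hat v(k)=\sum_a v(a)\zeta^{ka}.$$
With the Euclidean norm, $|B(v,v')|\le q\|v\|\|v'\|$. Let $u$ be the uniform distribution on $\Sigma$. If $P=u+v$ and $P'=u+v'$ are distributions, direct expansion gives
$$B(P,P')=\tau_q+\frac{\mu(v')-\mu(v)}q+B(v,v'),\qquad B(v,v)=-\tfrac12\|v\|^2.\tag{3}$$

**Lemma 2.** *Let $y,y'\in\mathbb R^\Sigma$ each have coordinate sum zero, and put $z_k=\overline{\hat y(k)}\,\hat y'(k)$. Then*
$$B(y,y')=\frac1{2q}\sum_{k=1}^{q-1}\Big(\cot\frac{\pi k}q\cdot\operatorname{Im}z_k-\operatorname{Re}z_k\Big).$$

*Proof.* The residue of $a-b$ in $\Sigma$ is $r=a-b+q\,\mathbb 1\{a<b\}$. For $1\le k<q$,
$$\sum_{r\in\Sigma}r\zeta^{kr}=\frac q{\zeta^k-1}=-\frac q2\Big(1+\mathrm i\cot\frac{\pi k}q\Big).$$
Fourier inversion therefore gives
$$\mathbb 1\{a<b\}=\tau_q+\frac{b-a}q-\frac1{2q}\sum_{k=1}^{q-1}\Big(1+\mathrm i\cot\frac{\pi k}q\Big)\zeta^{k(b-a)}.$$
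Multiply by $y(a)y'(b)$ and sum over $a,b$. The first two terms vanish, and taking real parts finishes the proof. ∎

**Lemma 3.** *Let $X_1,\dots,X_M$ have laws $P_1,\dots,P_M$. There is a Gram matrix $C$ such that, for all $s,t$,*
$$\Pr\{X_s<X_t\}=B(P_s,P_t)+\Lambda(C_{st}).$$

*Proof.* Let $\delta_a$ be the point mass at $a$ and put $y_t=\delta_{X_t}-P_t$. This vector has coordinate sum zero and expectation zero. Hence
$$\Pr\{X_s<X_t\}=B(P_s,P_t)+\mathbf E\,B(y_s,y_t).$$
The matrix $C^{(k)}_{st}=\mathbf E\big[\overline{\hat y_s(k)}\,\hat y_t(k)\big]$ is a Gram matrix, since its diagonal entries are the variances of the variables $\zeta^{kX_t}$. Its complex conjugate is a Gram matrix too.

Put $p_k=\frac12\big(1+\kappa^{-1}\cot\frac{\pi k}q\big)$, which lies in $[0,1]$. By Lemma 2, the matrix
$$C=\frac1{2q}\sum_{k=1}^{q-1}\Big(p_kC^{(k)}+(1-p_k)\overline{C^{(k)}}\Big)$$
has the required property. ∎

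The next lemma serves both bounds. The converse uses it with $\beta=1-2/q$, and the construction with $\beta=2/q$.

**Lemma 4.** *For $0<\beta<1$ there is a function $h_\beta$ on $(0,2\pi)$ such that*
$$0<\xi^{\beta-1}-(2\pi)^{\beta-1}\le h_\beta(\xi)\le\xi^{\beta-1}$$
*and, for every integer $d\ge1$,*
$$\int_0^{2\pi}h_\beta(\xi)e^{\mathrm id\xi}\,d\xi=\Gamma(\beta)\,e^{\mathrm i\pi\beta/2}\,d^{-\beta}.$$
*In particular, $\int_0^{2\pi}h_\beta\le(2\pi)^\beta/\beta$.*

*Proof.* Define
$$h_\beta(\xi)=\sum_{j\ge0}\big[(\xi+2\pi j)^{\beta-1}-(2\pi+2\pi j)^{\beta-1}\big].$$
All terms are positive, and the term $j=0$ gives the lower bound. Replacing $\xi$ by $0$ in the other terms makes the sum telescope, which gives the upper bound.

By dominated convergence we may integrate term by term against $e^{\mathrm id\xi}$. The subtracted constants contribute zero. What remains is Euler's improper integral
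$$\int_0^\infty\xi^{\beta-1}e^{\mathrm id\xi}\,d\xi=\Gamma(\beta)e^{\mathrm i\pi\beta/2}d^{-\beta}.\qquad∎$$

## V. Ordered codes above the Plotkin point

### A. Upper bound for constant-composition codes

**Lemma 5.** *Let $C$ be an $M\times M$ Gram matrix with $\Lambda(C_{st})\ge\eta>0$ for all $s<t$. Then $M\le1+(4q/\eta)^{q/2}$.*

*Proof.* Assume $M\ge2$ and put $\beta=1-2/q$. Then $\pi\beta/2=\pi/2-\phi$, so
$$\operatorname{Re}(e^{\mathrm i\pi\beta/2}z)=-\sin\phi\cdot\Lambda(z).$$
For every real $\xi$ we have $\sum_{s,t}C_{st}e^{\mathrm i(t-s)\xi}\ge0$. Integrating against $h_\beta$ gives
$$0\le M\frac{(2\pi)^\beta}\beta-2\Gamma(\beta)\sin\phi\sum_{s<t}(t-s)^{-\beta}\Lambda(C_{st}).$$
The last sum is at least $\binom M2(M-1)^{-\beta}\eta$. Therefore
$$(M-1)^{2/q}\le\frac{(2\pi)^\beta}{\Gamma(1+\beta)\,\eta\sin\phi}\le\frac{4q}\eta,$$
where we used $\Gamma(1+\beta)\ge0.88$ and $\sin\phi\ge2/q$. ∎

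**Theorem 6.** *A constant-composition ordered code correcting a fraction $\tau_q+\varepsilon$ of errors has at most $1+(4q/\varepsilon)^{q/2}$ codewords.*

*Proof.* The variables given by Lemma 1 share one law $P$, and $B(P,P)\le\tau_q$ by (3). So the matrix of Lemma 3 satisfies $\Lambda(C_{st})\ge\varepsilon$ for $s<t$. Apply Lemma 5. ∎

### B. Construction of constant-composition codes

We first show that the exponent in Lemma 5 is attained.

**Lemma 7.** *For every $m\ge1$ there are complex random variables $Z_1,\dots,Z_m$ of modulus $1$ such that*
$$\Lambda\big(\mathbf E[\overline{Z_s}Z_t]\big)\ge\tfrac1{36}\,m^{-2/q}\qquad\text{for all }s<t.$$
*Their joint law is invariant under a common rotation. In particular, they have mean zero.*

*Proof.* Put $\alpha=2/q$ and $\xi_0=\phi/(2m)$. Let $\xi$ have density $h_\alpha/H$ on $[\xi_0,2\pi)$, where
$$H=\int_{\xi_0}^{2\pi}h_\alpha\le(2\pi)^\alpha/\alpha.$$
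Let $\vartheta$ be uniform on $[0,2\pi)$ and independent of $\xi$, and set $Z_t=e^{\mathrm i(\vartheta+t\xi)}$.

For $d=t-s\in[m-1]$, Lemma 4 gives
$$H\cdot\mathbf E[\overline{Z_s}Z_t]=\Gamma(\alpha)d^{-\alpha}e^{\mathrm i\phi}-\int_0^{\xi_0}h_\alpha(\xi)e^{\mathrm id\xi}\,d\xi .$$
By (1), $\Lambda$ vanishes on the first term. Inside the integral, $0\le d\xi\le\phi/2$, so
$$-\Lambda(e^{\mathrm id\xi})\ge\frac{\sin(\phi/2)}{\sin\phi}\ge\frac12 .$$
Moreover,
$$\int_0^{\xi_0}h_\alpha\ge\frac{\xi_0^\alpha}\alpha-(2\pi)^{\alpha-1}\xi_0\ge\frac{1-\alpha}\alpha\,\xi_0^\alpha .$$
Combining these estimates,
$$\Lambda\big(\mathbf E[\overline{Z_s}Z_t]\big)\ge\frac{1-\alpha}2\Big(\frac{\xi_0}{2\pi}\Big)^\alpha\ge\frac16(4qm)^{-2/q}.$$
Finally, $(4q)^{2/q}\le6$ for $q\ge3$. ∎

The following lemma converts these variables into symbols.

**Lemma 8.** *Let $Z_1,\dots,Z_m$ have modulus $1$ and mean zero. Let $P$ be a distribution on $\Sigma$ with $\min_aP(a)\ge\frac1{2q}$. Given $Z=(Z_t)$, draw the $X_t$ independently with*
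$$\Pr\{X_t=a\mid Z\}=P(a)+\frac1{2q}\operatorname{Re}(Z_t\zeta^{-a}).$$
*Then each $X_t$ has law $P$, and for $s\ne t$,*
$$\Pr\{X_s<X_t\}=B(P,P)+\frac1{16q}\Lambda\big(\mathbf E[\overline{Z_s}Z_t]\big).$$

*Proof.* The vector $y_t(a)=\frac1{2q}\operatorname{Re}(Z_t\zeta^{-a})$ has coordinate sum zero and expectation zero. So the displayed numbers form a distribution, $X_t$ has law $P$, and
$$\Pr\{X_s<X_t\}=B(P,P)+\mathbf E\,B(y_s,y_t).$$
Since $q\ge3$, the only nonzero Fourier coefficients of $y_t$ are $\hat y_t(1)=Z_t/4$ and $\hat y_t(q-1)=\overline{Z_t}/4$. Each contributes $\Lambda(\overline{Z_s}Z_t)/(32q)$ in Lemma 2. ∎

**Theorem 9.** *For all sufficiently small $\varepsilon>0$ there is an ordered code of size $\lfloor(1152\,q\varepsilon)^{-q/2}\rfloor$ that corrects a fraction $\tau_q+\varepsilon$ of errors and whose codewords all have composition $u$.*

*Proof.* Apply Lemmas 7 and 8 with $P=u$ and with $m$ equal to the stated size. The resulting family is $2\varepsilon$-increasing. Adding $1$ modulo $q$ to all the $X_t$ corresponds to multiplying all the $Z_t$ by $\zeta$, so it preserves the joint law.

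Sample columns as in Lemma 1, and replace each column by the block of its $q$ shifts modulo $q$. Every codeword now has composition $u$. For $s<t$, consider the fraction of columns in a block where row $s$ is smaller than row $t$. These fractions are independent across blocks, lie in $[0,1]$, and have mean $\Pr\{X_s<X_t\}$. So the Hoeffding estimate of Lemma 1 still applies. ∎

### C. Upper bound for arbitrary compositions

We adapt the non-uniform slicing of [1]. Compositions now range over $q-1$ dimensions. By (3), however, only the direction $\mu$ has to be sliced finely.

**Lemma 10.** *Let $0<\varepsilon\le1$ and $\rho_j=2^j\sqrt\varepsilon$. Let $X_1,\dots,X_M$ be any family, and let $C$ be its matrix from Lemma 3. Then $[M]$ can be partitioned into classes with the following properties.*

1. *Each class has a level $j\ge0$ with $\rho_j\le2$, and there are $O_q(1/\rho_j)$ classes of level $j$.*
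2. *If $s,t$ lie in one class of level $j$ and satisfy (2), then $\Lambda(C_{st})\ge\rho_j^2/16$.*

*Proof.* Write the law of $X_t$ as $u+v_t$. Assign to $t$ the least $j\ge0$ with $\|v_t\|\le\rho_j$. Since $\|v_t\|<1$, we have $\rho_j\le2$. At level $j$,
$$\varepsilon+\tfrac12\|v_t\|^2\ge\rho_j^2/8 .$$

Split the ball of radius $\rho_j$ into $O_q(1)$ cells of diameter at most $\rho_j/(32q)$. Split each cell further according to the value of $\mu$, using intervals of length $\rho_j^2/32$. On the ball $|\mu|=O_q(\rho_j)$, so this produces $O_q(1/\rho_j)$ classes.

If $s,t$ lie in one class, write $B(v_s,v_t)=B(v_s,v_s)+B(v_s,v_t-v_s)$. Then (3) gives
$$B(u+v_s,u+v_t)\le\tau_q+\frac{\rho_j^2}{32}-\frac12\|v_s\|^2+\frac{\rho_j^2}{32}.$$
Together with (2) and Lemma 3, this yields
$$\Lambda(C_{st})\ge\varepsilon+\tfrac12\|v_s\|^2-\rho_j^2/16\ge\rho_j^2/16 .\qquad∎$$

**Theorem 11.** *For $0<\varepsilon\le1$, every $\varepsilon$-increasing family has size $O_q(\varepsilon^{-(q+1)/2})$. In particular, $M_q^{\rm ord}(\varepsilon)=O_q(\varepsilon^{-(q+1)/2})$.*

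*Proof.* Each class in Lemma 10 inherits the order of $[M]$. By Lemma 5, a class of level $j$ has at most $1+(64q/\rho_j^2)^{q/2}=O_q(\rho_j^{-q})$ elements. Hence
$$M\le\sum_{j\ge0}O_q(\rho_j^{-q-1})=O_q(\varepsilon^{-(q+1)/2}).\qquad∎$$

### D. Construction with arbitrary compositions

**Lemma 12.** *Let $0<\varepsilon\le1/(4q^2)$, and let $Z_1,\dots,Z_m$ have modulus $1$ and mean zero. If*
$$\Lambda\big(\mathbf E[\overline{Z_s}Z_t]\big)\ge48q\varepsilon\tag{4}$$
*for all $s<t$, then there is a $2\varepsilon$-increasing family of size at least $m/(6\sqrt\varepsilon)$. If instead every pair of distinct indices satisfies (4) in at least one order, there is a $2\varepsilon$-separated family of that size.*

*Proof.* For each integer $\ell$ with $0\le\ell\le1/(6\sqrt\varepsilon)$, put
$$w_\ell=6\varepsilon\ell,\qquad P_\ell=u+w_\ell(\delta_{q-1}-\delta_0).$$
Since $w_\ell\le\sqrt\varepsilon\le\frac1{2q}$, Lemma 8 applies to $P_\ell$. It produces a layer $(X_{\ell,t})_{t\in[m]}$. Take different layers to be independent. By (3),
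$$B(P_\ell,P_{\ell'})=\tau_q+\frac{q-1}q(w_{\ell'}-w_\ell)-w_\ell w_{\ell'}.$$

For $\ell<\ell'$ and any $s,t$, independence gives
$$\Pr\{X_{\ell,s}<X_{\ell',t}\}=B(P_\ell,P_{\ell'})\ge\tau_q+4\varepsilon-\varepsilon .$$
Within a layer, whenever $(s,t)$ satisfies (4), Lemma 8 gives
$$\Pr\{X_{\ell,s}<X_{\ell,t}\}\ge\tau_q-\varepsilon+3\varepsilon .$$
Listing the pairs $(\ell,t)$ lexicographically proves both statements. ∎

**Theorem 13.** *As $\varepsilon\to0$, there are ordered codes of size $\Omega_q(\varepsilon^{-(q+1)/2})$ and length $O_q(\varepsilon^{-2}\log(1/\varepsilon))$ that correct a fraction $\tau_q+\varepsilon$ of errors. Consequently,*
$$M_q^{\rm ord}(\varepsilon)=\Theta_q\big(\varepsilon^{-(q+1)/2}\big).$$

*Proof.* With $m=\lfloor(1728\,q\varepsilon)^{-q/2}\rfloor$, the variables of Lemma 7 satisfy (4) for all $s<t$. Apply Lemma 12 and then Lemma 1. The matching upper bound is Theorem 11. ∎

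### E. Two consequences

**Corollary 1.** *For all large $n$ there is an ordered code of length $n$ and size $\Omega_q\big((n/\log n)^{(q+1)/4}\big)$ that corrects a fraction $\tau_q$ of errors.*

*Proof.* Take $\varepsilon=\sqrt{q\ln n/n}$. The family in the proof of Theorem 13 has size $M=\Theta_q(\varepsilon^{-(q+1)/2})$, which is at most $n^q$ for large $n$. Thus $n\ge\varepsilon^{-2}\ln M$, and Lemma 1 applies. ∎

So at the Plotkin point itself, no polynomial in $n$ of fixed degree bounds the code size for all alphabets.

For the second consequence, consider random graphs on $[M]$, with arbitrary dependence between edges, that never contain an increasing path with $q$ edges. Let $p_q(M)$ be the supremum, over these random graphs, of the smallest edge probability. The limiting value $\tau_q$ is the threshold of [3]. We obtain the rate of convergence.

**Corollary 2.** *As $M\to\infty$, $\ p_q(M)=\tau_q+\Theta_q\big(M^{-2/(q+1)}\big)$.*

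*Proof.* Given such a graph, let $X_t\in\Sigma$ be the number of edges in a longest increasing path ending at $t$. An edge $st$ with $s<t$ forces $X_s<X_t$. So Theorem 11 gives the upper bound.

Conversely, given an increasing family, join $s<t$ whenever $X_s<X_t$. This graph has no increasing path with $q$ edges. The families in the proof of Theorem 13 give the lower bound. ∎

## VI. General codes above the Plotkin point

### A. Upper bound

We look for a polynomial in $z,\bar z$ with nonnegative coefficients that is negative at all off-diagonal entries. Its terms of even and odd degree scale differently with $|z|$. The proof keeps them balanced over the whole range of possible moduli.

**Lemma 14.** *Let $C$ be an $M\times M$ Gram matrix with $\max(\Lambda(C_{st}),\Lambda(C_{ts}))\ge\eta$ for all $s\ne t$. Then, as $\eta\to0$ with $q$ fixed,*
$$\ln M\le(3+o(1))\,q\ln^{3/2}(1/\eta).$$

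*Proof.* Write an off-diagonal entry as $z=re^{\mathrm i\theta}$ with $|\theta|\le\pi$. The hypothesis says that $r\sin(|\theta|-\phi)\ge\eta\sin\phi$. Hence
$$r_0:=\eta\sin\phi\le r\le1,\qquad\cos\theta\le\cos\phi.\tag{5}$$

Let $F$ be a real-valued polynomial in $z,\bar z$ with nonnegative coefficients. The Schur product theorem gives $\sum_{s,t}F(C_{st})\ge0$, and each diagonal term is at most $F(1)$. So if $F\le-\delta<0$ on the region (5), then
$$M\le1+F(1)/\delta.\tag{6}$$

**Parameters.** Put
$$\lambda=\ln(1/r_0),\qquad R=e^{\sqrt\lambda/q},\qquad N=\lceil q\sqrt\lambda\,\rceil,\qquad K=(N+1)R.$$
Let $d$ be the least odd integer that is at least $q\sqrt\lambda$. Put
$$\gamma=2^{-d-1}\binom{d+1}{(d+1)/2}\ge\frac1{d+2}.$$

**The radial part.** Define monomials in $r$ by $T_0=1$ and $T_j=rR^{2N-j}\,T_{j-1}$ for $j\in[2N]$. Let $S_0(r)$ and $S_1(r)$ be the sums of the $T_j$ over even and odd $j$, respectively.

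Fix $r\in[r_0,1]$. The ratios $T_j/T_{j-1}$ decrease by a factor $R$ at each step. The first is at least $r_0R^N\ge1$, and the last is $r\le1$. Let $j$ be the last index whose ratio is at least $1$. Then $T_j$ is a largest term, and $T_{j-1}\ge T_j/R$. Thus both $S_0$ and $S_1$ lie in $[T_j/R,\,(N+1)T_j]$. It follows that
$$\sigma(r):=\frac{KS_0(r)}{S_1(r)}\in[1,K^2],\qquad S_1(r)\ge T_1\ge1.\tag{7}$$

**The polynomial.** With $x=\operatorname{Re}z$ and $r=|z|$, set
$$F(z)=\frac{S_1(r)}r\big(x^{d+1}-\gamma r^{d+1}\big)+KS_0(r)\,x^d .$$
Both $S_0(r)$ and $S_1(r)/r$ are polynomials in $r^2=z\bar z$ with nonnegative coefficients. Also, $\gamma r^{d+1}$ is exactly the middle term in the binomial expansion of $x^{d+1}=\big(\frac{z+\bar z}2\big)^{d+1}$. So $F$ has nonnegative coefficients.

On the region (5), writing $c=\cos\theta$, we have
$$F(z)=S_1(r)\,r^d\,\big[c^d(c+\sigma(r))-\gamma\big].$$
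If $c\le0$, then $c^d(c+\sigma)\le0$, because $d$ is odd and $\sigma\ge1$. If $c>0$, then $c\le\cos\phi\le e^{-\phi^2/2}\le e^{-4/q^2}$, so $c^d\le R^{-4}$. By (7),
$$c^d(c+\sigma)\le2K^2R^{-4}=2(N+1)^2R^{-2}\le\gamma/2$$
once $\lambda$ is large.

We may therefore take $\delta=\gamma r_0^d/2$. This gives $\ln(1/\delta)=(1+o(1))q\lambda^{3/2}$. Finally,
$$F(1)\le(1+K)(N+1)R^{2N^2}=\exp\big((2+o(1))q\lambda^{3/2}\big).$$
Since $\lambda=\ln(1/\eta)+O_q(1)$, the lemma follows from (6). ∎

**Theorem 15.** *For every $q\ge3$ and all $\varepsilon>0$ sufficiently small in terms of $q$,*
$$M_q(\varepsilon)\le\exp\big(4q\ln^{3/2}(1/\varepsilon)\big).$$

*Proof.* By Lemmas 1 and 10, a code splits into $O_q(\varepsilon^{-1/2})$ classes. Each class satisfies the hypothesis of Lemma 14 with $\eta=\varepsilon/16$. ∎

### B. Construction

Theorem 13 already gives $M_q(\varepsilon)=\Omega_q(\varepsilon^{-(q+1)/2})$. For $q=3$ one can do better, so the ordering hypothesis cannot simply be removed from Theorem 11.

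**Theorem 16.** *$M_3(\varepsilon)=\Omega(\varepsilon^{-5/2})$ as $\varepsilon\to0$.*

*Proof.* Take $q=3$, and let $p$ be the largest prime congruent to $3$ modulo $4$ that is at most $(\kappa/(48q\varepsilon))^2$. By the prime number theorem for arithmetic progressions, $p=\Theta(\varepsilon^{-2})$.

Let $Q$ be a uniformly random nonzero square modulo $p$, and let $\omega$ be an independent uniform sign. For $t\in[p]$ put $Z_t=\omega\,e^{2\pi\mathrm i\,tQ/p}$. With $\chi$ the Legendre symbol, the quadratic Gauss sum gives, for $s\ne t$,
$$\mathbf E[\overline{Z_s}Z_t]=\frac{-1+\mathrm i\,\chi(t-s)\sqrt p}{p-1}.$$
Since $\chi(-1)=-1$, one of the two orders of each pair has $\chi(t-s)=1$. For that order,
$$\Lambda\big(\mathbf E[\overline{Z_s}Z_t]\big)\ge\kappa/\sqrt p\ge48q\varepsilon .$$
Lemmas 12 and 1 now give a code of size at least $p/(6\sqrt\varepsilon)$. ∎

## VII. Open problems

1. For $q\ge3$, our bounds on unrestricted codes do not match. Is $M_q(\varepsilon)$ polynomial in $1/\varepsilon$? Does it have the same order as $M_q^{\rm ord}(\varepsilon)$ once $q$ is large?

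2. For $q=2$, the exponent $3/2$ holds for every list size [1]. Only unique decoding is treated here. How does the exponent depend on the list size when $q\ge3$?

## References

[1] N. Polyanskii and Y. Zhang, "Codes for the Z-channel," arXiv:2105.01427.

[2] W. T. Gowers and J. Long, "The length of an $s$-increasing sequence of $r$-tuples," *Combin. Probab. Comput.*, vol. 30, 2021.

[3] D. H. Fremlin and M. Talagrand, "Subgraphs of random graphs," *Trans. Amer. Math. Soc.*, vol. 291, 1985.

[4] X. Wang, A. J. Budkuley, A. Bogdanov, and S. Jaggi, "When are large codes possible for AVCs?" in *Proc. IEEE Int. Symp. Inf. Theory*, 2019.

[5] Y. Zhang, A. J. Budkuley, and S. Jaggi, "Generalized list decoding," arXiv:1909.04264.

[6] J. Komlós, "A strange pigeon-hole principle," *Order*, vol. 7, 1990.

[7] N. Resch, C. Yuan, and Y. Zhang, "Tight bounds on list-decodable and list-recoverable zero-rate codes," arXiv:2309.01800.

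[8] N. Alon, B. Bukh, and Y. Polyanskiy, "List-decodable zero-rate codes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] P. Delsarte, J.-M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geom. Dedicata*, vol. 6, 1977.

[10] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[11] N. Alon, "Voting paradoxes and digraphs realizations," *Adv. in Appl. Math.*, vol. 29, 2002.
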